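\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb, hyperref, algorithm, algpseudocode, times}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Var}{\operatorname{Var}}

\title{Approximating the true convergence rate of contractive reversible Markov chains in polynomial time using common random numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Common random number (CRN) simulation is normally used to bound the convergence rate of a Markov chain from above. We show that it can also recover the true $L^2$ rate $\lambda$. Consider a reversible chain that can be simulated backwards and whose one-step likelihood ratios can be evaluated. Suppose that CRN is known to contract in $L^r$ at rate $\rho$, and that a one-shot condition and an exponential tail condition hold, all with known constants that are polynomial in the dimension. For each fixed $1\le a<r$ we estimate $\log\max(\lambda,\rho^a)$ to relative error $\epsilon$, at a cost polynomial in the dimension, $1/\epsilon$ and $1/(1-\rho)$. The normalizing constant of the target is not needed. The problem is NP-hard for $a>r$, and under Gap-ETH the degree of the polynomial must grow linearly in $a$, as ours does when $r\ge 2a$. We apply the result to probit regression. We also give a polynomial-time randomized approximation scheme for the spectral gap of the random scan Gibbs sampler on strongly log-concave targets with bounded condition number.
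\end{abstract}

\tableofcontents

\section{Introduction}

The number of iterations that a reversible Markov chain Monte Carlo (MCMC) algorithm needs is governed by its $L^2$ convergence rate $\lambda$. Outside of a few solvable models this number is unknown, and most of convergence analysis consists of bounding it from above. An upper bound can justify a burn-in period. It cannot show that the period is needed, and two upper bounds cannot tell us which of two samplers is faster.

Couplings allow part of the analysis to be replaced by simulation \cite{johnson,llag,biswas,corenflos}. In common random number (CRN) simulation, two copies of a chain are driven by the same random inputs. Sixta, Rosenthal and Brown \cite{srb} bound the Wasserstein distance to stationarity by a moment of the distance between the copies, and pass to total variation with a one-shot coupling \cite{oneshot}. In their examples this improves greatly on drift and minorization; see also \cite{sr}. However, such a simulation measures the speed of the coupling, which may be far from the speed of the chain. In Example \ref{ex:code} the mean CRN distance decays at rate $1/6$, while $\lambda$ can be an arbitrarily high power of $1/6$.

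There are also methods that estimate $\lambda$ itself. For finite chains, a single run suffices once it is long enough to visit every state \cite{hsu}. For trace class chains on general spaces, there are estimators based on power sums of the eigenvalues \cite{qhk} and on random matrices \cite{kg,ck}. These methods do not come with a cost that is polynomial in the dimension. Some assumption is unavoidable, since deciding whether a general chain has converged is computationally hard \cite{bbm}.

This paper shows that contraction under CRN is such an assumption, and determines how much it gives. Suppose that a reversible chain contracts under CRN in $L^r$ at a known rate $\rho$, can be simulated as described in Section \ref{sec:background}, and satisfies the one-shot and tail conditions of Section \ref{sec:sim} with polynomial constants. The usual conclusion is $\lambda\le\rho$. We prove the following.
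\begin{enumerate}
\item For every fixed $a\in[1,r)$, the number $\max(\lambda,\rho^a)$ can be approximated to any accuracy in polynomial time (Theorem \ref{thm:main}). The same holds for the moduli of all other eigenvalues above $\rho^a$.
\item The threshold $\rho^r$ is sharp. It is NP-hard to tell $\lambda=\rho^r$ from $\lambda=0$ (Theorem \ref{thm:np}).
\item When $r\ge2a$, our polynomial in the dimension has degree $O(a)$. Under the randomized Gap Exponential Time Hypothesis (Gap-ETH), degree $o(a)$ is impossible, even if every random map is a strict contraction (Theorem \ref{thm:eth}).
\end{enumerate}
The contracting chain need not be the chain of interest. Using CRN for the Langevin diffusion, Theorem \ref{thm:gibbs} approximates the spectral gap of the random scan Gibbs sampler, with any blocks, on any strongly log-concave target. The cost is polynomial in the dimension when the condition number and the relative error are fixed. To our knowledge, no polynomial-time approximation scheme for the true rate was known for either class of chains.

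The method is to run one copy of the chain \emph{backwards} from a point $y$, recover its random numbers, and use them to drive a second copy forwards from $x$. A likelihood ratio at the last step then estimates the density of $P^n(x,\cdot)$ with respect to the target at $y$. Truncating the ratio at $2$ makes its variance at most $1$ in every dimension. The resulting bias is of order $\rho^{rn}$, up to polynomial factors, whereas the CRN bound is of order $\rho^n$. Any rate between $\rho^r$ and $\rho$ can therefore be seen.

Our results concern complexity. The polynomials have large degree, we report no experiments, and the contraction constants must be known beforehand.

Section \ref{sec:background} fixes notation and the operations that we allow. Section \ref{sec:sim} contains the estimator and the main theorem, and Section \ref{sec:hard} the two lower bounds. Sections \ref{sec:probit} and \ref{sec:logconcave} treat probit regression and log-concave targets. The longer proofs are in Section \ref{sec:appendix}.

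\section{Background and Notation}\label{sec:background}

\paragraph{Convergence rates} Throughout, $P$ is a Markov kernel with stationary distribution $\pi$ on a Polish metric space $(\X,d)$. We fix a point $o\in\X$ and write $|x|=d(x,o)$. Norms and inner products of functions are those of $L^2(\pi)$, and $\Pi\varphi=\int\varphi\,\dd\pi$. For a bounded operator $G$, let
$$s_j(G)=\inf\{\|G-F\|:\operatorname{rank}F<j\}.$$
These are the singular values when $G$ is compact, and they are $1$-Lipschitz in the operator norm. If $P$ is reversible we set $\lambda_j=s_j(P-\Pi)$ and $\lambda=\lambda_1$. By the spectral theorem, $s_j(P^n-\Pi)=\lambda_j^n$. Thus $\lambda$ is the exact rate of convergence in $L^2(\pi)$.

\paragraph{CRN and Markov chains} We represent the chain as $X_n=k_{\theta_n}(X_{n-1})$ with i.i.d.\ inputs $\theta_n$. Copies that share these inputs are said to be coupled by CRN. The letter $Z$ always denotes a stationary copy, with $Z_0\sim\pi$ independent of $X_0$ and of the inputs.

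\paragraph{Simulation operations} We assume that $k_\theta(x)=\psi(\omega_\theta(x))$ for a fixed map $\psi$, where the \emph{outcome} $\omega_\theta(x)$ has a density $f(x,\cdot)$ with respect to a $\sigma$-finite measure $\dd\omega$ that does not depend on $x$. The outcome may be the new state, or the new state together with latent variables. We allow three operations.
\begin{itemize}
\item[(S1)] \emph{Forward step.} Draw $\theta$, and evaluate $\omega_\theta(x)$ and $k_\theta(x)$ for given $\theta$ and $x$.
\item[(S2)] \emph{Reverse step.} Given $y$, draw from the conditional law of $(Z_0,\theta_1)$ given $Z_1=y$.
\item[(S3)] \emph{Likelihood ratio.} Evaluate $f(x,\omega)/f(z,\omega)$.
\end{itemize}
The \emph{cost} of an algorithm is the number of these operations plus the number of elementary operations on real numbers.

All three are available for a deterministic scan Gibbs sampler whose full conditionals have computable densities and are sampled by inversion. The outcome is the list of values drawn in a sweep, and $f$ is the product of their conditional densities. For (S2), we perform the updates in the opposite order and solve for the inputs that would have produced the forward sweep. The same applies to either marginal chain of a two-block Gibbs sampler, and these marginal chains are reversible. The normalizing constant of $\pi$ is never used.

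\paragraph{Overshoot} Define
\begin{equation}\label{eq:delta}
\Delta(x,z)=\int\big(f(x,\omega)-2f(z,\omega)\big)_+\,\dd\omega\ \in[0,1].
\end{equation}
With $1$ in place of $2$, this would be the total variation distance that appears in one-shot coupling, which is typically of order $d(x,z)$. The quantity $\Delta$ is typically far smaller. For normal densities with a common covariance, it vanishes faster than any power of the distance between the means (Lemma \ref{lem:renyi}).

\section{Estimating the true convergence rate using CRN simulation}\label{sec:sim}

Algorithm \ref{alg:weight} is the building block of the paper. We write $h_n(x,y)\in[0,2]$ for its expected output.

\begin{algorithm}
\caption{The reverse CRN weight from $x$ to $y$ in $n$ steps}\label{alg:weight}
\begin{algorithmic}
\State $x_0\gets x$, \ $z_n\gets y$
\For{$j=n,\ldots,1$}
\State draw $(z_{j-1},\theta_j)$ by a reverse step from $z_j$
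\EndFor
\For{$j=1,\ldots,n-1$}
\State $x_j\gets k_{\theta_j}(x_{j-1})$
\EndFor
\State $\omega\gets\omega_{\theta_n}(z_{n-1})$
\State \textbf{return} $W=\min\{2,\ f(x_{n-1},\omega)/f(z_{n-1},\omega)\}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:decomp}
For every $x\in\X$ and $n\ge1$,
\begin{equation}\label{eq:decomp}
P^n(x,\dd y)=h_n(x,y)\,\pi(\dd y)+R_n(x,\dd y),
\end{equation}
where $R_n(x,\cdot)$ is a nonnegative measure. Its total mass is $b_n(x)=E[\Delta(X_{n-1},Z_{n-1})]$, where $X_0=x$ and the two copies are coupled by CRN.
\end{theorem}

\begin{proof}
Given $Z_j$, the vector $(Z_0,\theta_1,\ldots,\theta_j)$ is independent of the later inputs. The triples $(Z_{j-1},\theta_j,Z_j)$ all have the same law. Hence the first loop of Algorithm \ref{alg:weight} draws from the law of $(Z_0,\theta_1,\ldots,\theta_n)$ given $Z_n=y$. For a measurable set $A$, integrating first over $\theta_n$ gives
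$$\int_A h_n(x,y)\pi(\dd y)=E[W1_A(Z_n)]=E\int\min\{f(X_{n-1},\omega),2f(Z_{n-1},\omega)\}\,1_A(\psi(\omega))\,\dd\omega .$$
On the other hand, $P^n(x,A)=E\int f(X_{n-1},\omega)1_A(\psi(\omega))\,\dd\omega$. Subtract the two expressions.
\end{proof}

A first consequence is that the CRN bound in total variation is the first term of a sequence of improving bounds. Reversibility is not needed here. Fix an initial distribution $\mu$. Draw $Y\sim\pi$, and let $W_1,W_2,\ldots$ be conditionally independent outputs of Algorithm \ref{alg:weight} with $y=Y$, each with a new $x\sim\mu$. Put
$$u_L=E\Big[\Big(1-\frac1L\sum_{l=1}^LW_l\Big)_+\Big].$$

\begin{theorem}\label{thm:tv}
The sequence $u_L$ is nonincreasing. Its first term is the one-shot bound $u_1=E\|f(X_{n-1},\cdot)-f(Z_{n-1},\cdot)\|_{TV}$, where $X_0\sim\mu$, and
$$0\le u_L-\|\mu P^n-\pi\|_{TV}\le\int b_n\,\dd\mu+\frac1{2\sqrt L}.$$
\end{theorem}

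\begin{proof}
An average of $L+1$ terms is the mean of its leave-one-out averages, so monotonicity follows from convexity. The formula for $u_1$ follows by integrating over $\theta_n$. Let $h(y)=\int h_n(x,y)\mu(\dd x)$ and $u_\infty=\int(1-h)_+\dd\pi$. By \eqref{eq:decomp},
$$\|\mu P^n-\pi\|_{TV}=\sup_A\Big\{\int_A(1-h)\,\dd\pi-\mu R_n(A)\Big\}\in\Big[u_\infty-\int b_n\,\dd\mu,\ u_\infty\Big].$$
Given $Y$, the average $\bar W$ of the weights has mean $h(Y)$ and variance at most $1/L$. Therefore $u_\infty\le u_L\le u_\infty+\frac12E|\bar W-h(Y)|\le u_\infty+1/(2\sqrt L)$.
\end{proof}

\begin{remark}
The H\"older argument of \cite{srb} bounds $\int b_n\dd\mu$ by
$$\|\dd\pi/\dd\nu\|_{L^{s/(s-1)}(\nu)}\,E[\Delta(X_{n-1},Y_{n-1})^s]^{1/s},$$
where $s>1$ and $Y_n$ is a CRN copy started from any $\nu$ with $\pi\ll\nu$. So the simulation in \cite{srb} can be used to bound the bias in Theorem \ref{thm:tv}.
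\end{remark}

We now turn to the rate. Algorithm \ref{alg:matrix} arranges the weights in a matrix. It takes the larger of the estimates in the two directions, which is what lets us control the remainder $R_n$ as an operator on $L^2(\pi)$.

\begin{algorithm}
\caption{An estimate of $\lambda_1^n,\lambda_2^n,\ldots$}\label{alg:matrix}
\begin{algorithmic}
\State draw $x_1,\ldots,x_M,y_1,\ldots,y_M$ independently from $\pi$, and set $L\gets\lceil\sqrt M\rceil$
\For{$i,j=1,\ldots,M$}
\State $\hat h_{ij}\gets$ average of $L$ runs of Algorithm \ref{alg:weight} from $x_i$ to $y_j$
\State $\hat h'_{ij}\gets$ average of $L$ runs of Algorithm \ref{alg:weight} from $y_j$ to $x_i$
\State $\hat G_{ij}\gets(\max\{\hat h_{ij},\hat h'_{ij}\}-1)/M$
\EndFor
\State \textbf{return} the singular values $\hat s_1\ge\hat s_2\ge\cdots$ of $\hat G$, with $\hat s_j=0$ for $j>M$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ci}
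Let $P$ be reversible, and suppose that $R_nV\le\eta_nV$ for some measurable $V:\X\to[1,\infty)$ and some constant $\eta_n$. For $\alpha\in(0,1)$, with probability at least $1-\alpha$,
$$\sup_{j\ge1}|\hat s_j-\lambda_j^n|\le\eta_n+\frac{3\big(1+\sqrt{2\log(4/\alpha)}\big)}{M^{1/4}}.$$
\end{theorem}

This is proved in Section \ref{pf:ci}. It gives two-sided confidence intervals for finite $M$, with a Monte Carlo error that depends on neither the dimension nor the target.

To bound $\eta_n$ we use three conditions. In them, $r\ge1$, $\rho\in(0,1)$ and $B\ge\max(2,1/\rho)$.
\begin{itemize}
\item[(A1)] \emph{Contraction.} For all $x,y$ and $n\ge0$, CRN copies started at $x$ and $y$ satisfy
$$E[d(X_n,Y_n)^r]^{1/r}\le B\rho^n(1+|x|+|y|).$$
\item[(A2)] \emph{One-shot condition.} $\Delta(x,z)\le(B\,d(x,z))^r$ for all $x,z$.
\item[(A3)] \emph{Tails.} $\int e^{|z|/B}\pi(\dd z)\le2$.
\end{itemize}
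The moment in (A1) is the one simulated in \cite{srb}. The dimension enters our bounds only through $B$ and $\rho$.

\begin{lemma}\label{lem:eta}
Assume (A1)--(A3). Let $V(x)=(1+|x|)^r$ and $t=n\log(1/\rho)$. Then
\begin{equation}\label{eq:eta}
b_n\le(3rB^4\rho^n)^r\,V\qquad\text{and}\qquad R_nV\le\big(3r^2B^5(1+t)\rho^n\big)^r\,V.
\end{equation}
If $P$ is reversible, then also $\lambda\le\rho$ and $\|P^{2n}(o,\cdot)-\pi\|_{TV}\le b_n(o)+\rho^n$.
\end{lemma}

The lemma is proved in Section \ref{pf:eta}. Together with Theorem \ref{thm:ci}, it gives our main result.

\begin{theorem}\label{thm:main}
Let $P$ be reversible, let (S1)--(S3) be available, and let (A1)--(A3) hold with known $o,B,\rho,r$. Fix $1\le a<r$ and $\epsilon,\alpha\in(0,1)$, and put $\sigma=r/(r-a)$. There is an algorithm whose output $(\hat\lambda_j)$ satisfies, with probability at least $1-\alpha$,
$$\left|\frac{\log\hat\lambda_j}{\log\max(\lambda_j,\rho^a)}-1\right|\le\epsilon\qquad\text{for all }j\ge1 .$$
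For an absolute constant $C$, its cost is at most
$$\frac{1}{1-\rho}\,(\sigma rB)^{Ca\sigma}\,\epsilon^{-C\sigma}\,\log^C(e/\alpha).$$
In particular, if $r\ge2a$, the cost is $(1-\rho)^{-1}(rB)^{O(a)}\epsilon^{-O(1)}\log^{O(1)}(e/\alpha)$.
\end{theorem}

\begin{proof}
Let $n$ be the least integer for which $t=n\log(1/\rho)$ is at least
$$t_0=2\sigma\log\big(6\sigma r^2B^5(8/\epsilon)^{1/r}\big).$$
Then $1\le t\le t_0+\log B$. Since $1+t\le2\sigma e^{t/(2\sigma)}$, the constant $\eta_n$ given by \eqref{eq:eta} satisfies
$$\eta_ne^{at}=\big(3r^2B^5(1+t)e^{-t/\sigma}\big)^r\le\big(6\sigma r^2B^5e^{-t/(2\sigma)}\big)^r\le\epsilon/8 .$$
Run Algorithm \ref{alg:matrix} with
$$M=\Big\lceil\Big(24\big(1+\sqrt{2\log(8/\alpha)}\big)e^{at}/\epsilon\Big)^4\Big\rceil .$$
By Theorem \ref{thm:ci}, $\sup_j|\hat s_j-\lambda_j^n|\le\epsilon\rho^{an}/4$ with probability at least $1-\alpha/2$. Put $\hat\lambda_j=\max(\hat s_j^{1/n},\rho^a)$ and $\lambda_j^*=\max(\lambda_j,\rho^a)$. On this event $|(\hat\lambda_j/\lambda_j^*)^n-1|\le\epsilon/4$. Using $t\ge1$ and $\lambda_j^*\le\rho$, we get
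$$|\log\hat\lambda_j-\log\lambda_j^*|\le\epsilon/n\le\epsilon\log(1/\rho)\le\epsilon\log(1/\lambda_j^*).$$

Exact draws from $\pi$ are not required. By Lemma \ref{lem:eta}, a run from $o$ of length $O((1-\rho)^{-1}\log(rBM/\alpha))$ ends within $\alpha/(4M)$ of $\pi$ in total variation. Using $2M$ independent such runs adds at most $\alpha/2$ to the failure probability.

The cost is at most a fixed power of $M$ times the length of the longest run. The stated bound follows from $n\le1+t_0/(1-\rho)$ and $e^{at}\le B^a(6\sigma r^2B^5)^{2a\sigma}(8/\epsilon)^{2\sigma}$.
\end{proof}

\begin{remark}
The parameter $a$ measures how much slack in the CRN bound we are prepared to remove. If the chain is at most $a$ times faster than the bound suggests, the algorithm finds its rate. Otherwise it reports that the chain is at least $a$ times faster, up to the error $\epsilon$. On a finite state space, (A1) already forces $\lambda\le\rho^r$. The theorem is therefore of interest when CRN copies can approach each other without meeting.
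\end{remark}

\paragraph{The approach of Fill \cite{fill}} Running a chain backwards and imputing its random inputs is the basis of Fill's perfect sampler \cite{fill,fmmr}, and we take the idea from there. That algorithm has to detect exact coalescence from all starting points. Algorithm \ref{alg:weight} follows one extra path, which only has to come close. Time-reversed paths are also used to simulate diffusion bridges \cite{bladt}, and closing the gap between two paths by a change of measure is familiar from Harnack inequalities \cite{atw}. Splitting $P^n$ into a bounded kernel and a small remainder is a classical route to quasi-compactness \cite{wu}. What \eqref{eq:decomp} adds is a bounded kernel that can be estimated without bias at a given pair of points.

\paragraph{The approach of Chakraborty and Khare \cite{ck}} Algorithm \ref{alg:matrix} is a random matrix approximation in the sense of Koltchinskii and Gin\'e \cite{kg}. The closest earlier work is \cite{ck}, which applies this method to the one-step density $\dd P(x,\cdot)/\dd\pi$ of a data augmentation chain and proves consistency. That kernel is badly behaved in high dimension. For $q$ independent Gaussian autoregressions with coefficient $\rho$, its mean under $\pi\otimes\pi$ is $1$ and its second moment is $(1-\rho^2)^{-q}$. The $n$-step kernel has second moment $(1-\rho^{2n})^{-q}$, which is bounded once $n$ is of order $\log q$. CRN gives us access to this kernel.

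\section{Limits on estimating the convergence rate}\label{sec:hard}

Theorem \ref{thm:main} has two restrictions: $a$ must be less than $r$, and $a$ appears in the exponent. We show that both are necessary. The lower bounds apply to all randomized algorithms that are given a full description of the chain.

\begin{theorem}\label{thm:np}
Fix $r\ge1$. There is a family of reversible chains satisfying (A1)--(A3) with $B=2$ and $\rho=2^{-1/r}$, and with (S1)--(S3) computable in expected polynomial time, for which it is NP-hard to distinguish $\lambda=\rho^r$ from $\lambda=0$. Hence, for $a>r$ and $\epsilon<(a-r)/(a+r)$, the estimate in Theorem \ref{thm:main} cannot be obtained in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{theorem}

\begin{proof}
Take a Boolean formula in $q$ variables, one of which is unused, and let $A\subseteq\{0,1\}^q$ be its set of solutions. Use the discrete metric. The input $\theta$ consists of a fair coin and a uniform point of $\{0,1\}^q$. The chain stays where it is if it is in $A$ and the coin shows heads. Otherwise it moves to the uniform point.

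This chain is reversible with respect to $\pi(x)\propto1+1_A(x)$. Take the outcome to be the new state. The transition probabilities are explicit, which gives (S1) and (S3). For (S2), draw $z\sim P(y,\cdot)$ and then draw $\theta$ given $k_\theta(z)=y$. Two CRN copies merge no later than the first tail, which gives (A1). Conditions (A2) and (A3) are immediate.

If $A$ is empty, then $P=\Pi$ and $\lambda=0$. Otherwise $A$ contains two points $x\neq x'$, and $1_{\{x\}}-1_{\{x'\}}$ is an eigenfunction with eigenvalue $1/2$. Lemma \ref{lem:eta} with $r=1$ gives $\lambda\le1/2$. So $\lambda=1/2=\rho^r$.
\end{proof}

For the exponent we use chains in which every random map is a contraction.

\begin{example}[A chain built from a linear code]\label{ex:code}
Let $\mathcal C\subseteq\mathbb F_2^q$ be a nonzero linear code with minimum distance $w$. Let $\X=[-1,1]^q$ with the supremum metric and $o=0$, and let $\pi$ be uniform. From $x$, draw each $Y_i$ independently, by inversion, from the density
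$$p(x_i,y)=\tfrac12\big(1+\tfrac12x_iy\big),\qquad y\in[-1,1].$$
Then draw $c$ uniformly from the dual code $\mathcal C^\perp$, and move to $((-1)^{c_i}Y_i)_{i\le q}$. The outcome is $(c,Y)$.
\end{example}

\begin{lemma}\label{lem:code}
The chain in Example \ref{ex:code} is reversible, and $\lambda=6^{-w}$. Every $k_\theta$ is $\frac12$-Lipschitz. Operations (S1)--(S3) are explicit, and (A1)--(A3) hold with $\rho=1/2$ and $B=2q$ for every $r\ge1$. Under CRN, $E\|X_n-X_n'\|_1=6^{-n}\|x-x'\|_1$.
\end{lemma}

The lemma is proved in Section \ref{pf:code}. We combine it with the following known result.

\begin{prop}[Manurangsi \cite{manurangsi}; see also Theorem 1.5 of \cite{bcgr}]\label{prop:mdp}
Assume randomized Gap-ETH. There is a $\delta\in(0,1/2]$ such that, for every function $F$, no randomized algorithm running in time $F(k)N^{o(k)}$ can distinguish binary linear codes with $w\le k$ from those with $w>(1+\delta)k$. Here $N$ is the size of the input generator matrix.
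\end{prop}

\begin{theorem}\label{thm:eth}
Assume randomized Gap-ETH. There is an $\epsilon_0>0$ such that, for every function $F$, no randomized algorithm running in time $F(a)N^{o(a)}$ estimates $\log\max(\lambda,2^{-a})$ to relative error $\epsilon_0$ for all chains in Example \ref{ex:code}. For these chains, Theorem \ref{thm:main} does so at cost $(2aN)^{O(a)}$.
\end{theorem}

\begin{proof}
Take $a=4k$. Then $-\log_6\max(\lambda,2^{-a})=\min(w,k\log_616)$, and $\log_616>3/2$. This quantity is at most $k$ in the first case of Proposition \ref{prop:mdp}, and exceeds $(1+\delta)k$ in the second. Relative error $\epsilon_0=\delta/3$ separates the two cases. For the upper bound, use $r=2a$ and $B=2q\le2N$.
\end{proof}

\section{Gibbs sampler for a Bayesian probit regression model}\label{sec:probit}

\begin{example}[Probit regression]\label{ex:probit}
We observe independent binary responses with $P(Y_i=1\mid\beta)=\Phi((D\beta)_i)$, where $D$ is a design matrix with $q$ columns. The prior is $\beta\sim N_q(0,\Sigma)$. Put $H=D^TD+\Sigma^{-1}$. The sampler of Albert and Chib \cite{ac} repeats two steps.
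\begin{enumerate}
\item Draw each $z_i$, by inversion, from $N((D\beta)_i,1)$ truncated to $(0,\infty)$ if $Y_i=1$ and to $(-\infty,0)$ otherwise.
\item Move to $H^{-1}D^Tz+H^{-1/2}\xi$, where $\xi\sim N_q(0,I)$.
\end{enumerate}
\end{example}

The $\beta$-chain is a marginal chain of a two-block Gibbs sampler. It is therefore reversible, and (S1)--(S3) are available.

\begin{lemma}\label{lem:probit}
Let $\ell=\max(1,\|D\Sigma D^T\|)$, let $d(\beta,\beta')=\|H^{1/2}(\beta-\beta')\|_2$, and let $o$ be the posterior mode. For every $r\ge1$, conditions (A1)--(A3) hold with
$$\rho=\frac{\ell}{1+\ell},\qquad B=\max\big\{2\sqrt r,\ \sqrt{3q(1+\ell)}\big\}.$$
\end{lemma}

The proof is in Section \ref{pf:probit}. The CRN contraction of this chain was studied by Qin and Hobert \cite{qh}, and that part of the lemma is not new.

Taking $r=2a$ in Theorem \ref{thm:main}, we can estimate $\log\max(\lambda,\rho^a)$ to relative error $\epsilon$ at cost $(2aq\ell)^{O(a)}\epsilon^{-O(1)}$, for any fixed confidence level. Suppose that $\ell$ is bounded, as it is for a $g$-prior $\Sigma=g(D^TD)^{-1}$ with fixed $g$. Then every rate above a fixed positive level can be found with a number of steps that is polynomial in $q$ and $1/\epsilon$. This holds for all responses and any number of observations.

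\section{Gibbs sampler for a strongly log-concave target}\label{sec:logconcave}

In this section nothing is assumed about how the Gibbs sampler behaves under CRN.

\begin{example}[Log-concave target]\label{ex:logconcave}
Let $\pi\propto e^{-U}$ on $\R^q$, where $U\in C^2$ has its minimum at $0$ and $I\preceq\nabla^2U\preceq\kappa I$. Split the coordinates into $J$ blocks, and let $P_j$ resample block $j$ from its full conditional. The random scan Gibbs sampler is $P=J^{-1}\sum_jP_j$. We write its rate as $\lambda=1-g/J$, so that $g$ is the spectral gap per $J$ updates.
\end{example}

We use the variance form of the entropy inequality of Ascolani, Lavenant and Zanella. It follows from their result by linearizing around the target.

\begin{prop}[Ascolani, Lavenant and Zanella \cite{alz}]\label{prop:alz}
Let $\nu\propto e^{-\tilde U}$ with $m_1I\preceq\nabla^2\tilde U\preceq m_2I$ and $m_1>0$. For any partition of the coordinates into blocks and any $\varphi\in L^2(\nu)$,
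$$\Var_\nu(\varphi)\le\frac{m_2}{m_1}\sum_jE_\nu[\Var_\nu(\varphi\mid x_{-j})].$$
\end{prop}

This gives $g\ge1/\kappa$, and testing with a function of one block gives $g\le1$. So the existing theory locates $g$ within a factor $\kappa$. The next theorem reduces the factor to $1+\epsilon$.

\begin{theorem}\label{thm:gibbs}
In Example \ref{ex:logconcave}, suppose that $\kappa$ is known, and that we can evaluate $\nabla U$ and perform Gibbs updates, each at unit cost. For $c,\epsilon\in(0,1)$, there is an algorithm whose output satisfies
$$|\hat g-\min(g,1-c)|\le\epsilon g$$
with probability at least $3/4$. Its expected cost is at most $(2\kappa q/c)^{C\kappa/c^3}\epsilon^{-C/c}$, where $C$ is an absolute constant.
\end{theorem}

Fix $\kappa$. If $g\le1-c$ for a fixed $c$, the cost is polynomial in both $q$ and $1/\epsilon$. In general, taking $c=\epsilon$ gives $|\hat g-g|\le2\epsilon g$, at a cost that is polynomial in $q$ for each fixed $\epsilon$. A median of repeated runs raises the confidence level. When $J=2$, the rate of the deterministic scan sampler is $(1-g)^2$ \cite{qj}, so the theorem approximates that rate too.

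The proof, in Section \ref{pf:gibbs}, uses reverse CRN weights for the Langevin diffusion as test functions. Polynomially many of them detect every slow mode of the Gibbs sampler. We then read $g$ from their autocovariances under the Gibbs sampler, using a regularized form of the generalized eigenvalue method of L\"uscher and Wolff \cite{lw}.

\section{Appendix}\label{sec:appendix}

\subsection{Three elementary lemmas}

\begin{lemma}\label{lem:hilbert}
Let $\xi_1,\ldots,\xi_M$ be i.i.d.\ in a separable Hilbert space, with $\|\xi_i\|\le1$. For $u>0$, their average is within $(1+u)/\sqrt M$ of $E\xi_1$ with probability at least $1-e^{-u^2/2}$.
\end{lemma}

\begin{proof}
The distance has mean at most $1/\sqrt M$, and it changes by at most $2/M$ when one term is changed. Apply the bounded differences inequality.
\end{proof}

\begin{lemma}\label{lem:renyi}
Suppose that $\int f(x,\omega)^sf(z,\omega)^{1-s}\dd\omega\le e^{s(s-1)\delta^2/2}$ for all $s>1$. Then $\Delta(x,z)\le(2\sqrt r\,\delta)^r$ for all $r\ge1$.
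\end{lemma}

\begin{proof}
The claim is trivial if $\delta=0$ or $\delta\ge1/2$. Otherwise take $s=\delta^{-2}>4$. Since $(v-2)_+\le2^{1-s}v^s$ for $v\ge0$,
$$\Delta(x,z)\le\exp\{(s-1)(\tfrac12-\log2)\}\le e^{-1/(8\delta^2)}.$$
Finally, $\sup_{\delta>0}\delta^{-r}e^{-1/(8\delta^2)}=(4r/e)^{r/2}$.
\end{proof}

\begin{lemma}\label{lem:tail}
Let $Z\in\R^q$ have an $m$-strongly log-concave density with mode $0$. Then $Ee^{m\|Z\|_2^2/(4q)}\le\sqrt2$, and $Ee^{\|Z\|_2/B}\le2$ whenever $B^2\ge3q/m$.
\end{lemma}

\begin{proof}
The ratio of the density of $Z$ to that of $N_q(0,I/m)$ is nonincreasing along each ray from $0$. So $\|Z\|_2$ is stochastically smaller than the norm of that Gaussian vector. The first expectation is therefore at most $(1-1/(2q))^{-q/2}\le\sqrt2$. For the second, use $v/B\le mv^2/(4q)+q/(mB^2)$ and $e^{1/3}\le\sqrt2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ci}}\label{pf:ci}

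Let $\bar h(x,y)=\max\{h_n(x,y),h_n(y,x)\}$. Let $G$ be the self-adjoint operator on $L^2(\pi)$ with kernel $G(x,y)=\bar h(x,y)-1\in[-1,1]$.

\medskip\noindent\textbf{Step 1: $\|P^n-\Pi-G\|\le\eta_n$.}
By reversibility, the measure $\pi(\dd x)P^n(x,\dd y)$ is symmetric. By \eqref{eq:decomp} it dominates $h_n(x,y)\pi(\dd x)\pi(\dd y)$, so it also dominates $h_n(y,x)\pi(\dd x)\pi(\dd y)$. Splitting $\X^2$ according to which density is larger, we see that
$$\Gamma(\dd x,\dd y)=\pi(\dd x)P^n(x,\dd y)-\bar h(x,y)\pi(\dd x)\pi(\dd y)$$
is nonnegative. It is symmetric, and $\Gamma\le\pi(\dd x)R_n(x,\dd y)$ because $\bar h\ge h_n$. For $\varphi\in L^2(\pi)$,
\begin{align*}
|\langle\varphi,(P^n-\Pi-G)\varphi\rangle|&=\Big|\int\varphi(x)\varphi(y)\,\dd\Gamma\Big|
\le\frac12\int\Big(\varphi(x)^2\frac{V(y)}{V(x)}+\varphi(y)^2\frac{V(x)}{V(y)}\Big)\dd\Gamma\\
&=\int\varphi(x)^2\frac{V(y)}{V(x)}\,\dd\Gamma\le\int\varphi^2\,\frac{R_nV}{V}\,\dd\pi\le\eta_n\|\varphi\|^2 .
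\end{align*}
The operator is self-adjoint, so this bounds its norm. It follows that $|s_j(G)-\lambda_j^n|\le\eta_n$ for all $j$.

\medskip\noindent\textbf{Step 2: Sampling the rows and columns.}
Put $u=\sqrt{2\log(4/\alpha)}$ and $G_x=G(x,\cdot)$. Define $G_1:L^2(\pi)\to\R^M$ by $(G_1\varphi)_i=\langle G_{x_i},\varphi\rangle/\sqrt M$. Let $G_2$ be the matrix with entries $G(x_i,y_j)/M$.

The operator $G_1^*G_1$ is the average of the $G_{x_i}\otimes G_{x_i}$. These have mean $G^2$ and Hilbert--Schmidt norm at most $1$. Similarly, $G_2G_2^T$ is the average of the $v_jv_j^T$, where $v_j=(G(x_i,y_j)/\sqrt M)_{i\le M}$. Given the $x_i$, these are i.i.d.\ with mean $G_1G_1^*$ and Hilbert--Schmidt norm at most $1$. Apply Lemma \ref{lem:hilbert} twice. With probability at least $1-\alpha/2$, for all $j$,
$$|s_j(G_2)-s_j(G)|^2\le|s_j(G_2)^2-s_j(G)^2|\le2(1+u)/\sqrt M .$$

\medskip\noindent\textbf{Step 3: Estimating the entries.}
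Condition on all the $x_i$ and $y_j$. Each of the matrices $((\hat h_{ij}-1)/M)$ and $((\hat h_{ij}'-1)/M)$ is an average of $L$ i.i.d.\ matrices of Hilbert--Schmidt norm at most $1$. By Lemma \ref{lem:hilbert}, with probability at least $1-\alpha/2$ both are within $(1+u)/\sqrt L$ of their means. The maximum of two numbers is $1$-Lipschitz on $\R^2$, so on this event $\|\hat G-G_2\|\le\sqrt2(1+u)M^{-1/4}$. Adding the errors from the three steps proves the theorem. \qed

\subsection{Proof of Lemma \ref{lem:eta}}\label{pf:eta}

In this proof $\|\cdot\|_r$ is the $L^r$ norm of a random variable. By (A3), $P(|Z_0|>v)\le2e^{-v/B}$. Hence for $v\ge0$,
\begin{equation}\label{eq:tailmoment}
\|(|Z_0|-v)_+\|_r\le\Big(2e^{-v/B}\int_0^\infty rs^{r-1}e^{-s/B}\,\dd s\Big)^{1/r}\le2rBe^{-v/(rB)} .
\end{equation}
Using (A1), and \eqref{eq:tailmoment} with $v=0$, we obtain
\begin{equation}\label{eq:dist}
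\|d(X_n,Z_n)\|_r\le B\rho^n(1+|x|+2rB)\le3rB^2\rho^n(1+|x|).
\end{equation}
The bound on $b_n$ follows from (A2), from \eqref{eq:dist} at time $n-1$, and from $1/\rho\le B$.

Next, $1+|y|\le(1+v)+(|y|-v)_+$ and $R_n(x,\cdot)\le P^n(x,\cdot)$. Minkowski's inequality gives
\begin{align*}
(R_nV(x))^{1/r}&\le(1+v)b_n(x)^{1/r}+\|(|X_n|-v)_+\|_r\\
&\le(1+v)b_n(x)^{1/r}+\|d(X_n,Z_n)\|_r+\|(|Z_n|-v)_+\|_r .
\end{align*}
Take $v=rBt$. Since $B\ge2$, the right side is at most
$$\big[3rB^4(1+rBt)+3rB^2+2rB\big]\rho^n(1+|x|)\le3r^2B^5(1+t)\rho^n(1+|x|).$$
This proves \eqref{eq:eta}.

Now let $P$ be reversible. The bound $\lambda\le\rho$ follows from a known argument (see \cite{hsv}). If $\varphi$ is bounded and Lipschitz with mean zero, then \eqref{eq:dist} and (A3) give $\|P^n\varphi\|=O(\rho^n)$. So the spectral measure of $\varphi$ is supported in $[-\rho,\rho]$. Such functions are dense among the functions of mean zero, and hence $\lambda\le\rho$.

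Finally, $h=h_n(o,\cdot)$ has mean $1-b_n(o)$ and variance at most $1$. By \eqref{eq:decomp} and reversibility,
$$P^{2n}(o,\cdot)-\pi=\big(P^n(h-\Pi h)\big)\,\pi+R_nP^n(o,\cdot)-b_n(o)\pi .$$
The three terms have absolute masses at most $\rho^n$, $b_n(o)$ and $b_n(o)$. The total variation distance is at most half of their sum. \qed

\subsection{Proof of Lemma \ref{lem:code}}\label{pf:code}

The one-dimensional kernel $p$ fixes constants, sends the identity function to $1/6$ times itself, and annihilates all functions orthogonal to these two. So the product kernel $P_0$ multiplies each monomial $x_A=\prod_{i\in A}x_i$ by $6^{-|A|}$, and annihilates the orthogonal complement of these monomials.

Averaging over the sign changes from $\mathcal C^\perp$ is an orthogonal projection. It commutes with $P_0$, because $p(-x,-y)=p(x,y)$. It fixes $x_A$ if the indicator vector of $A$ lies in $\mathcal C$, and annihilates $x_A$ otherwise. Hence $P$ is self-adjoint and $\lambda=6^{-w}$.

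The distribution function of $p(x,\cdot)$ is $F_x(y)=(y+1)/2+x(y^2-1)/8$. The quantile $y=F_x^{-1}(u)$ therefore satisfies
$$\frac{\partial y}{\partial x}=\frac{1-y^2}{8p(x,y)}\in[0,\tfrac12].$$
Sign changes are isometries, so each $k_\theta$ is $\frac12$-Lipschitz. This gives (A1). The quantile is monotone in $x$ and has mean $x/6$, so each step multiplies the expected distance in each coordinate by exactly $1/6$.

Since $|\partial_x\log p(x,y)|\le1$, we have $f(x,\omega)/f(z,\omega)\le e^{q\,d(x,z)}$. Thus $\Delta(x,z)=0$ when $d(x,z)\le1/(2q)$. As $\Delta\le1$ always, (A2) holds for every $r$. Condition (A3) holds because $|z|\le1$.

Operations (S1) and (S3) are given by the formulas above. For a reverse step from $y$, draw $c$ uniformly from $\mathcal C^\perp$ and set $Y_i=(-1)^{c_i}y_i$. Then draw $z_i\sim p(Y_i,\cdot)$ and take $F_{z_i}(Y_i)$ as the uniform inputs. \qed

\subsection{Proof of Lemma \ref{lem:probit}}\label{pf:probit}

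We have $D^TD\preceq\ell\Sigma^{-1}$. Hence $D^TD\preceq\rho H$ and $\Sigma^{-1}\succeq H/(1+\ell)$. Also $B\ge2\ge1/\rho$.

Let $z(m,u)$ be the $u$-quantile of $N(m,1)$ truncated to a fixed half-line. This family has a monotone likelihood ratio, so $z(m,u)$ is nondecreasing in $m$. The difference $z(m,u)-m$ is the $u$-quantile of a standard normal truncated to a half-line with endpoint $-m$, so it is nonincreasing in $m$. Thus $z(\cdot,u)$ is $1$-Lipschitz. For one CRN step,
$$d(\beta_1,\beta_1')=\|H^{-1/2}D^T(z-z')\|_2\le\sqrt\rho\,\|D(\beta_0-\beta_0')\|_2\le\rho\,d(\beta_0,\beta_0'),$$
which gives (A1).

The likelihood ratio involves only $z$. Each $z_i$ follows an exponential family with natural parameter $m_i=(D\beta)_i$ and log-normalizer $m_i^2/2+\log\Phi(\pm m_i)$. Because $\log\Phi$ is concave, for $s>1$ we get
$$\int f(\beta,\omega)^sf(\beta',\omega)^{1-s}\dd\omega\le e^{s(s-1)\|D(\beta-\beta')\|_2^2/2}\le e^{s(s-1)d(\beta,\beta')^2/2}.$$
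Lemma \ref{lem:renyi} gives (A2). The posterior law of $H^{1/2}(\beta-o)$ is $(1+\ell)^{-1}$-strongly log-concave with mode $0$, so Lemma \ref{lem:tail} gives (A3). \qed

\subsection{Proof of Theorem \ref{thm:gibbs}}\label{pf:gibbs}

Here $|\cdot|$ is the Euclidean norm, and $L_0^2$ is the space of functions in $L^2(\pi)$ with mean zero. Let $A=\sum_j(I-P_j)$, so that $g$ is the bottom of the spectrum of $A$ on $L^2_0$. Let $\mathcal V\subseteq L_0^2$ be the spectral subspace on which $A\le1-c/2$. Set
$$\tau=\frac c{4\kappa},\qquad T=C_0\log\frac{2\kappa q}{c},\qquad\gamma=\frac c{16}\,e^{-16\kappa T/c^2},$$
where $C_0$ is a large absolute constant chosen in Step 2.

Let $Q_t$ be the semigroup of the Langevin diffusion $\dd Z_t=-\nabla U(Z_t)\dd t+\sqrt2\,\dd B_t$. For $z\in\R^q$ let
$$\pi_z(\dd x)\propto e^{-|x-z|^2/(2\tau)}\pi(\dd x).$$
If $X\sim\pi$ and $\tilde Z=X+\sqrt\tau\xi$ with $\xi$ standard normal, then $\pi_z$ is the law of $X$ given $\tilde Z=z$. Let $S$ be the kernel that adds this noise and then draws from $\pi_{\tilde Z}$. This is the proximal sampler of \cite{lst}. Until Step 5 we assume that exact draws from $\pi$ and $\pi_z$ are available.

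\medskip\noindent\textbf{Step 1: $\|Q_TS\varphi\|\ge4\gamma$ for every unit vector $\varphi\in\mathcal V$.}
The potential of $\pi_z$ has Hessian between $(1+1/\tau)I$ and $(\kappa+1/\tau)I$. The ratio of these bounds is at most $1+c/4$. By Proposition \ref{prop:alz},
\begin{align*}
1-\langle\varphi,S\varphi\rangle=E\Var(\varphi(X)\mid\tilde Z)&\le(1+c/4)\sum_jE\Var(\varphi(X)\mid\tilde Z,X_{-j})\\
&\le(1+c/4)\langle\varphi,A\varphi\rangle\le1-c/4 .
\end{align*}
Thus $\|S\varphi\|\ge c/4$. Let $\bar\varphi(z)=\int\varphi\,\dd\pi_z$, so that $S\varphi(x)=E\bar\varphi(x+\sqrt\tau\xi)$. Then $\nabla S\varphi(x)=\tau^{-1/2}E[\xi\,\bar\varphi(x+\sqrt\tau\xi)]$, and Bessel's inequality gives
$$\int|\nabla S\varphi|^2\dd\pi\le\tau^{-1}E[\bar\varphi(\tilde Z)^2]=\tau^{-1}\langle\varphi,S\varphi\rangle\le\tau^{-1}\|S\varphi\| .$$
(The first inequality holds for bounded functions, and extends to $L^2(\pi)$ because the Dirichlet form is closed.) Apply Jensen's inequality to the spectral measure of $S\varphi$ for the Langevin generator. This gives
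$$\|Q_TS\varphi\|\ge\|S\varphi\|\exp\Big(-T\,\frac{\int|\nabla S\varphi|^2\dd\pi}{\|S\varphi\|^2}\Big)\ge\frac c4\,e^{-16\kappa T/c^2}=4\gamma .$$

\medskip\noindent\textbf{Step 2: A bounded weight for the kernel of $Q_TS$.}
Let $(Z_t)_{t\le T}$ be a stationary Langevin path, and let $x\sim\pi$ be independent of it. The CRN copy started at $x$ is $Z_t+\delta_t$, where
\begin{equation}\label{eq:ode}
\dot\delta_t=\nabla U(Z_t)-\nabla U(Z_t+\delta_t),\qquad\delta_0=x-Z_0 .
\end{equation}
Strong convexity gives $|\delta_t|\le e^{-t}|\delta_0|$. Put $\tilde Z=Z_T+\sqrt\tau\xi$, draw $Y\sim\pi_{\tilde Z}$, and let
$$\Lambda=\exp\Big(\frac{\langle\delta_T,\xi\rangle}{\sqrt\tau}-\frac{|\delta_T|^2}{2\tau}\Big).$$
This is the ratio of the $N_q(Z_T+\delta_T,\tau I)$ and $N_q(Z_T,\tau I)$ densities at $\tilde Z$. Hence $E[\Lambda\varphi(Y)\mid x]=Q_TS\varphi(x)$. Since $Y\sim\pi$ is independent of $x$, the operator $Q_TS$ has kernel $E[\Lambda\mid x,Y=y]$ with respect to $\pi$.

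Let $s=e^T\sqrt{\tau/(4q)}$, which is at least $2$ for large $C_0$. By Lemma \ref{lem:tail},
$$E\Lambda^s\le Ee^{s^2|\delta_T|^2/(2\tau)}\le Ee^{|x-Z_0|^2/(8q)}\le Ee^{(|x|^2+|Z_0|^2)/(4q)}\le2 .$$
Therefore $E(\Lambda-2)_+^2\le2^{2-s}E\Lambda^s\le2^{3-s}$. Write $N=2\kappa q/c\ge2$. Then $s\ge N^{C_0-1/2}/4$, while $\log(1/\gamma)=O(C_0N^3)$. So we can fix an absolute $C_0$ for which
\begin{equation}\label{eq:trunc}
E(\Lambda-2)_+^2\le\gamma^2 .
\end{equation}

Given $x$ and $Y=y$, the weight is simulated backwards. Draw $\tilde Z\sim N_q(y,\tau I)$ and $Z_T\sim\pi_{\tilde Z}$, which determines $\xi$. By reversibility, $(Z_{T-t})_{t\le T}$ is a Langevin diffusion started at $Z_T$. Then solve \eqref{eq:ode}. We carry out the last two operations by Euler's scheme with mesh $\iota\le1/\kappa$, and call the results $\tilde\delta_T$ and $\tilde\Lambda$.

To bound the error, drive the Euler path and the reversed diffusion by the same Brownian motion. The gradient $\nabla U$ is $\kappa$-Lipschitz, and $Z_t$ and $\delta_t$ have $L^4$ norms $O(\sqrt q)$ by Lemma \ref{lem:tail}. So their increments over one mesh interval have $L^4$ norms $O(\kappa\sqrt{q\iota})$. Gronwall's inequality, applied to the reversed diffusion and then to \eqref{eq:ode}, gives
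$$E[|\tilde\delta_T-\delta_T|^4]^{1/4}\le e^{O(\kappa T)}\sqrt{q\iota}.$$
Let $W=\min(\tilde\Lambda,2)$. The function $v\mapsto\min(e^v,2)$ is $2$-Lipschitz, so
$$|W-\min(\Lambda,2)|\le2|\tilde\delta_T-\delta_T|\Big(\frac{|\xi|}{\sqrt\tau}+\frac{|\tilde\delta_T|+|\delta_T|}{2\tau}\Big).$$
By the Cauchy--Schwarz inequality, a mesh with $1/\iota=N^{O(\kappa/c^2)}$ makes the $L^2$ norm of the left side at most $\gamma$.

Define $h(x,y)=E[W\mid x,Y=y]\in[0,2]$. By \eqref{eq:trunc} and Jensen's inequality, the operator with kernel $h$ is within $2\gamma$ of $Q_TS$ in Hilbert--Schmidt norm. Step 1 now gives
\begin{equation}\label{eq:visible}
\int\langle h(x,\cdot),\varphi\rangle^2\,\pi(\dd x)\ge4\gamma^2\|\varphi\|^2\qquad\text{for all }\varphi\in\mathcal V .
\end{equation}

\medskip\noindent\textbf{Step 3: Test functions and their autocovariances.}
Draw $x_1,\ldots,x_M$ from $\pi$, with $M=\lceil4\gamma^{-4}\rceil$. The functions $h_i=h(x_i,\cdot)-\Pi h(x_i,\cdot)$ have norm at most $1$. Define $F:\R^M\to L_0^2$ by $Fv=M^{-1/2}\sum_iv_ih_i$, so that $\|F\|\le1$. The operator $FF^*$ is the average of the $h_i\otimes h_i$. By Lemma \ref{lem:hilbert}, it is within $3\gamma^2$ of its mean with probability at least $0.95$. On this event \eqref{eq:visible} gives
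\begin{equation}\label{eq:frame}
|F^*\varphi|\ge\gamma\|\varphi\|\qquad\text{for all }\varphi\in\mathcal V .
\end{equation}

Let $K(t)=F^*e^{-tA}F$. The kernel $e^{-tA}$ is simulated by a Poisson number of random scan updates, with mean $tJ$. Draw $Y_0,Y'\sim\pi$ independently, and draw $Y_t$ from $e^{-tA}(Y_0,\cdot)$. With conditionally independent weights, the matrix with entries
$$M^{-1}\,W(x_i,Y_0)\,\big(W(x_j,Y_t)-W(x_j,Y')\big)$$
has mean $K(t)$ and Hilbert--Schmidt norm at most $4$. Now set
$$\epsilon'=\frac{\epsilon c}{22\kappa},\qquad t=\frac4c\log\frac1{\epsilon'\gamma^2},\qquad\zeta=\epsilon'\gamma^2e^{-t}.$$
Average $O(\zeta^{-2})$ copies of this matrix and symmetrize, and do the same at lag $t+1$. By Lemma \ref{lem:hilbert}, with probability at least $0.9$ the results $\hat K(t)$ and $\hat K(t+1)$ are within $\zeta$ of $K(t)$ and $K(t+1)$ in operator norm. From now on assume this event and \eqref{eq:frame}.

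\medskip\noindent\textbf{Step 4: A generalized eigenvalue problem.}
Compute
$$\varrho=\max_{v\ne0}\frac{v^T\hat K(t+1)v-\zeta|v|^2}{v^T\hat K(t)v+2\zeta|v|^2},\qquad\hat g=-\log\max\{\varrho,e^{-(1-c)}\}.$$
The numerator is at most $v^TK(t+1)v\le e^{-g}v^TK(t)v$. The denominator is at least $v^TK(t)v+\zeta|v|^2$. Hence $\varrho\le e^{-g}$. If $g>1-c$, this gives $\hat g=1-c$, as required.

Suppose instead that $g\le1-c$. Choose a unit vector $\varphi\in L_0^2$ in the spectral subspace on which $A\le g+\epsilon'$. Since $g+\epsilon'\le1-3c/4$, we have $\varphi\in\mathcal V$. Let $\Pi_{\mathcal V}$ be the projection onto $\mathcal V$. By \eqref{eq:frame}, $\Pi_{\mathcal V}FF^*\Pi_{\mathcal V}\succeq\gamma^2I$ on $\mathcal V$. The vector $v=F^*(\Pi_{\mathcal V}FF^*\Pi_{\mathcal V})^{-1}\varphi$ therefore satisfies
$$|v|\le1/\gamma,\qquad Fv=\varphi+\chi,\qquad\chi\in L_0^2\cap\mathcal V^\perp,\qquad\|\chi\|\le1/\gamma .$$
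Put $m=\langle\varphi,e^{-tA}\varphi\rangle\ge e^{-t(1-3c/4)}$. By the choice of $t$ and $\zeta$,
$$\langle\chi,e^{-tA}\chi\rangle\le\gamma^{-2}e^{-t(1-c/2)}\le\epsilon'm,\qquad\zeta|v|^2\le\epsilon'm .$$
There are no cross terms between $\varphi$ and $\chi$, since they lie in orthogonal invariant subspaces. For this $v$, the numerator is thus at least $(e^{-g-\epsilon'}-2\epsilon')m$, and the denominator is at most $(1+4\epsilon')m$. Using $g\le1$, we get $\varrho\ge e^{-g}(1-11\epsilon')$. Since $11\epsilon'\le1/2$ and $g\ge1/\kappa$,
$$g\le\hat g\le g+22\epsilon'\le(1+\epsilon)g .$$

\medskip\noindent\textbf{Step 5: The cost.}
The number of draws from $\pi$ and $\pi_z$, and the expected number of other operations, are polynomial in $q$, $M$, $1/\iota$ and $1/\zeta=(\epsilon'\gamma^2)^{-1-4/c}$. Both $\pi$ and $\pi_z$ are strongly log-concave with condition number at most $\kappa$. Such a law can be sampled to total variation error $\upsilon$ with a number of gradient evaluations polynomial in $q$, $\kappa$ and $1/\upsilon$ \cite{dalalyan}. Take $\upsilon$ equal to $0.1$ divided by the number of draws. The total failure probability is then at most $0.05+0.1+0.1=1/4$. Since $1/\gamma=N^{O(\kappa/c^2)}$, the expected cost is $N^{O(\kappa/c^3)}\epsilon^{-O(1/c)}$. \qed

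\end{document}
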